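# Certainty and Leadership in Markov-switching Networks: Order-Sharp Bounds on the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected network with independent unit noise at every agent, the agent with the smallest variance about consensus is also the best single leader. Cen, Srivastava and Leonard observed numerically that this rule can fail on a Markov switching graph (MSG). We determine how badly it can fail, for continuous-time dynamics with unit noise on connected, unweighted, undirected graphs and one noise-free leader. Under reversible switching, the static identity behind the rule survives as an inequality. For two topologies with $m$ agents, degrees at most $\Delta$ ($4\le\Delta<m$) and total switching rate $\beta$, the worst-case ratio between the errors of the most certain leader and the optimal leader is
$$\Theta\big(1+\min\{m\sqrt\beta,\ \sqrt{m\Delta},\ \Delta/\beta\}\big).$$
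Under arbitrary ergodic switching, every leader is within a factor $O(m)$ of the optimum, and no rule based only on the steady-state disagreement covariance improves this order. Indeed, for all large $m$ we construct a reversible MSG whose disagreement covariance is exactly isotropic, although one leader is $\Omega(m)$ times better than every other.

## 1 Introduction

When a group of agents must track an external signal and only one of them can measure it, the choice of that agent matters. It is attractive to make this choice by watching the group before any leader is appointed, and selecting the agent that fluctuates least about the group average.

On a fixed undirected graph this procedure is optimal. Poulakakis et al. [3] showed that ordering nodes by certainty is the same as ordering them by information centrality. Fitch and Leonard [2] showed that the most information-central node is the optimal single leader. Leader selection on fixed graphs is also studied in [4, 5, 7], and Clark et al. [6] treat slowly changing topologies and random link failures.

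Cen, Srivastava and Leonard [1] extended node certainty and leader centrality to MSGs and expressed both through the moment equations of a Markov jump linear system. From a five-node numerical example, they concluded that certainty is not a reliable predictor of the best leader. That example leaves open whether the rule remains approximately optimal, and whether a better use of the covariance could repair it. Intermediate switching rates are known to behave unlike both the slow and the fast limit in questions of stability and synchronization [8, 9], and hitting times on dynamic graphs are bounded in [10]. We know of no earlier quantitative comparison of certainty and leadership under switching.

We make three contributions, all for independent unit noise, one noise-free leader, and connected, unweighted, undirected graphs. First, we show that one direction of the static identity between leader error and node error holds for every reversible MSG. Second, for two topologies, we find the worst-case loss of the most certain leader up to absolute constants, jointly in the network size, the degree bound $\Delta\ge4$ and the switching rate. Third, for general MSGs, we show that the best guarantee obtainable from the entire disagreement covariance has order $m$. An arbitrary choice of leader already achieves this order.

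The proofs use the classical Dirichlet and Thomson principles and truncation of electrical potentials; see [11] for background. Our examples contain an agent that moves between two groups, much like a message ferry in mobile networking [12].

Section 2 sets up the problem. Section 3 proves the inequality for reversible MSGs, Section 4 analyzes two topologies, and Section 5 treats general MSGs. We conclude in Section 6. Appendix I supplies a standard family of expanders.

### 1.1 Notation

We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator of a set $U$, $\mathbb I$ for the identity, and $\mathbb V=\mathbb I-\mathbf 1\mathbf 1^\top/m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. For a Laplacian $L$, the pseudoinverse is $L^+$, and $L^{(\ell)}$ is obtained by deleting row and column $\ell$. The algebraic connectivity is the second smallest eigenvalue of $L$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

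## 2 Certainty and leadership under Markov switching graphs

### 2.1 Problem Statement

An MSG consists of graphs $G_1,\dots,G_n$ on the nodes $\{1,\dots,m\}$, $m\ge2$, and a continuous-time Markov chain $r(t)$ on $\{1,\dots,n\}$. The chain has generator $\Gamma$ and holding rates $v_r=-\Gamma_{rr}$. Let $L_r$ be the Laplacian of $G_r$ and let $L(t)=L_{r(t)}$. We keep the assumptions of [1] throughout.

**Assumption 1.** The chain is ergodic. We denote its stationary distribution by $\boldsymbol\pi$ and run it in stationarity.

**Assumption 2.** Each $G_r$ is connected, undirected and unweighted.

The consensus dynamics are
$$d\mathbf x=-L(t)\mathbf x\,dt+d\mathbf W,$$
where $\mathbf W$ is a standard Wiener process independent of the chain. Let $\Sigma$ be the steady-state covariance of the disagreement vector $\mathbb V\mathbf x$. The *node error* is $\mathrm E_i=\Sigma_{ii}$ and the *system error* is $\mathrm E=\operatorname{tr}\Sigma$. The certainty index of node $i$ is $1/\mathrm E_i$, so a *most certain node* is a minimizer of $\mathrm E_i$.

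With node $\ell$ as the leader, $L(t)$ is replaced by $L(t)+\kappa\mathbf e_\ell\mathbf e_\ell^\top$. The *leader error* $\mathrm H_\ell$ is the limit, as $\kappa\to\infty$, of the steady-state value of $\mathbb E\|\mathbf x\|^2$. Its inverse is the robustness centrality of $\{\ell\}$ defined in [1].

Let $\Phi(t,s)$ and $\Phi_\ell(t,s)$ be the transition matrices generated by $-L(t)$ and $-L^{(\ell)}(t)$. Then
$$\Sigma=\mathbb E\int_{-\infty}^0\Phi(0,s)\mathbb V\Phi(0,s)^\top ds,\qquad \mathrm H_\ell=\mathbb E\int_0^\infty\|\Phi_\ell(t,0)\|^2dt. \tag{1}$$
For the second formula, note that the transition matrix at gain $\kappa$ is that of a random walk killed at rate $\kappa$ while at $\ell$. As $\kappa\to\infty$, it decreases entrywise to $\Phi_\ell$ padded with zeros, and dominated convergence applies.

For a fixed connected graph, possibly weighted, $\Sigma=\frac12L^+$ and $\mathrm H_\ell=\frac12\operatorname{tr}(L^{(\ell)})^{-1}$. The results of [2, 3] can then be written as
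$$\mathrm H_\ell=\mathrm E+m\,\mathrm E_\ell\qquad\text{(fixed graph)}. \tag{2}$$
In particular, a most certain node is an optimal leader, and
$$\operatorname{tr}L^+\le\operatorname{tr}(L^{(\ell)})^{-1}. \tag{3}$$

### 2.2 Reversible MSGs

An MSG is *reversible* if $\pi_r\Gamma_{rs}=\pi_s\Gamma_{sr}$ for all $r,s$. Every two-topology MSG is reversible. For a family $f=(f_1,\dots,f_n)$ of scalars, vectors or matrices, put
$$\bar f=\sum_r\pi_rf_r,\qquad \mathcal D(f)=\sum_{r<s}\pi_r\Gamma_{rs}\|f_r-f_s\|^2 .$$
For families of vectors and of symmetric matrices, respectively, put
$$q(f)=\sum_r\pi_rf_r^\top L_rf_r+\mathcal D(f),\qquad \Psi(X)=2\operatorname{tr}\bar X-2\sum_r\pi_r\operatorname{tr}(X_rL_rX_r)-\mathcal D(X).$$

The form $q$ is the energy of a *layered network* with nodes $(i,r)$. Layer $r$ is a copy of $G_r$ with conductances $\pi_r$, and $(i,r)$ is joined to $(i,s)$ with conductance $\pi_r\Gamma_{rs}$. Define
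$$g_i=\max_{f_r\perp\mathbf 1\ \forall r}\{2\bar f(i)-q(f)\},\qquad g_i^\ell=\max_{f_r(\ell)=0\ \forall r}\{2\bar f(i)-q(f)\},\qquad T_\ell=\sum_{i\ne\ell}g_i^\ell .$$
By rescaling $f$, each maximum also equals the supremum of $\bar f(i)^2/q(f)$. Hence every nonzero family $h$ that vanishes at $\ell$ gives
$$T_\ell\ge\|\bar h\|^2/q(h). \tag{4}$$
The maximizer for $g_i^\ell$ is the potential obtained by injecting current $\pi_r$ at each $(i,r)$ and grounding all copies of $\ell$. By Thomson's principle, $g_i^\ell$ is the least energy of a flow from these sources to the ground.

**Lemma 1.** *For a reversible MSG, the following statements hold.*

1. *$\mathrm E$ is the maximum of $\Psi$ over symmetric families with $X_r\mathbf 1=\mathbf 0$. Likewise, $\mathrm H_\ell$ is its maximum over symmetric families with $X_r\mathbf e_\ell=\mathbf 0$.*
2. *$\mathrm E_i\ge\frac12g_i$ and $\frac12T_\ell\le\mathrm H_\ell\le T_\ell$.*
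3. *$\mathrm E\le\frac12\sum_r\pi_r\operatorname{tr}L_r^+$ and $\mathrm H_\ell\ge\frac12\operatorname{tr}(\bar L^{(\ell)})^{-1}$.*

*Proof.* (1) Let $C_r$ be the steady-state second moment of $\mathbb V\mathbf x$ conditional on $r(t)=r$. The moment equations [1, Proposition 1] and reversibility give
$$L_rC_r+C_rL_r-\sum_s\Gamma_{rs}C_s=\mathbb V. \tag{5}$$
Use the inner product $\langle X,Y\rangle=\sum_r\pi_r\operatorname{tr}(X_r^\top Y_r)$. On the admissible families, the operator on the left of (5) is self-adjoint and positive definite, with quadratic form $2\sum_r\pi_r\operatorname{tr}(X_rL_rX_r)+\mathcal D(X)$. So $\Psi$ is maximized at $(C_r)$, with value $\operatorname{tr}\bar C=\mathrm E$. The leader case is the same with $L_r^{(\ell)}$ and $\mathbb I$ in place of $L_r$ and $\mathbb V$.

(2) Let $\mathbf w=\mathbb V\mathbf e_i$. By reversibility, $\Phi(0,-t)^\top$ has the law of $\Phi(t,0)$. Thus (1) gives $\mathrm E_i=\int_0^\infty\mathbb E\|\Phi(t,0)\mathbf w\|^2dt$.

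The conditional means $u_r(t)=\mathbb E[\Phi(t,0)\mathbf w\mid r(t)=r]$ satisfy $u_r(0)=\mathbf w$ and $\dot u=-\mathcal Nu$, where $(\mathcal Nu)_r=L_ru_r-\sum_s\Gamma_{rs}u_s$. The operator $\mathcal N$ is self-adjoint with quadratic form $q$. Jensen's inequality yields
$$\mathrm E_i\ge\int_0^\infty\langle u(t),u(t)\rangle\,dt=\tfrac12\langle\mathbf w,\mathcal N^{-1}\mathbf w\rangle=\tfrac12g_i .$$
The same argument for each follower gives $\mathrm H_\ell\ge\frac12T_\ell$.

For the upper bound, split $\Psi(X)$ by columns. Column $\ell$ is zero. Column $i\neq\ell$ is a family $f$ vanishing at $\ell$, and it contributes at most $2\bar f(i)-q(f)\le g_i^\ell$.

(3) For the first bound, drop $\mathcal D$ from $\Psi$ and maximize for each $r$ separately. For the second, restrict to families that do not depend on $r$. ∎

## 3 Leader error and node error under reversible switching

**Proposition 1.** *For every reversible MSG and every node $\ell$,*
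$$\mathrm H_\ell\le\mathrm E+m\,\mathrm E_\ell .$$
*In particular, every most certain node $\ell^*$ satisfies $\mathrm H_{\ell^*}\le2\mathrm E$.*

*Proof.* Let $X$ be a symmetric family with $X_r\mathbf e_\ell=\mathbf 0$, and let $\mathbf u=\mathbf 1/\sqrt m$. Decompose
$$X_r=Y_r+z_r\mathbf u^\top+\mathbf uz_r^\top+\alpha_r\mathbf u\mathbf u^\top,$$
where $Y_r=\mathbb VX_r\mathbb V$, $z_r=\mathbb VX_r\mathbf u$ and $\alpha_r=\mathbf u^\top X_r\mathbf u$. The equation $\mathbf u^\top X_r\mathbf e_\ell=0$ gives $\alpha_r=-\sqrt m\,z_r(\ell)$. The four terms are mutually orthogonal and $L_r\mathbf u=\mathbf 0$, so
$$\begin{aligned}\operatorname{tr}X_r&=\operatorname{tr}Y_r+\alpha_r,\\ \operatorname{tr}(X_rL_rX_r)&=\operatorname{tr}(Y_rL_rY_r)+z_r^\top L_rz_r,\\ \mathcal D(X)&=\mathcal D(Y)+2\mathcal D(z)+\mathcal D(\alpha).\end{aligned}$$
Setting $f=-2z/\sqrt m$, we obtain
$$\Psi(X)=\Psi(Y)+\tfrac m2\big(2\bar f(\ell)-q(f)\big)-\mathcal D(\alpha)\le\mathrm E+\tfrac m2g_\ell\le\mathrm E+m\,\mathrm E_\ell$$
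by Lemma 1. Maximizing over $X$ proves the first claim. The second follows from $\mathrm E_{\ell^*}\le\mathrm E/m$. ∎

By (2), the inequality is an equality for a fixed graph. It also identifies the only way in which the most certain node can be far from optimal under reversible switching: some other leader must have an error far below $\mathrm E$. A single leader cannot achieve this on a fixed graph, by (3).

## 4 Analysis of the Two-Topology MSG

Let $n=2$ and $\beta=v_1+v_2$. Suppose that all degrees in both graphs are at most $\Delta\le m-1$, and define
$$\rho=\min\{m\sqrt\beta,\ \sqrt{m\Delta},\ \Delta/\beta\}.$$
We show that, for $\Delta\geq4$, the worst-case value of $\mathrm H_{\ell^*}/\min_\ell\mathrm H_\ell$ has order $1+\rho$.

### 4.1 Truncated potentials

Consider a finite connected electrical network with energy form $q$ and a nonempty grounded set. Inject nonnegative currents of total one at the other nodes, and let $f\ge0$ be the potential. Let $I(t)\le1$ be the total current injected in $\{f>t\}$. For an open interval $J\subset(0,\infty)$ of length $\sigma$, define
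$$h_J=\operatorname{dist}(f,\mathbb R\setminus J).$$

**Lemma 2.** *The following statements hold.*

1. *$q(h_J)\le\int_JI(t)\,dt$.*
2. *Suppose that $\sigma\ge4\gamma$, and that every open subinterval of $J$ longer than $\gamma$ contains a value taken by $f$ on a node set $U$. Then $\sum_{j\in U}h_J(j)^2\ge\sigma^3/(64\gamma)$.*

*Proof.* (1) Every edge leaving $\{f>t\}$ carries current outward, and these currents sum to $I(t)$. On an edge with end potentials $t_1<t_2$, the squared difference of $h_J$ is at most $(t_2-t_1)\,|J\cap(t_1,t_2)|$. Multiply by the conductance and sum over the edges.

(2) The closed middle half of $J$ contains at least $\sigma/(2\gamma)-1\ge\sigma/(4\gamma)$ values of $f$ on $U$. At the corresponding nodes, $h_J\ge\sigma/4$. ∎

**Lemma 3.** *Let $M$ be the grounded Laplacian of a weighted network in which every nonempty set of ungrounded nodes has boundary conductance at least $1/\gamma$. Let $R=\max_i(M^{-1})_{ii}$ and $\sigma\ge4\gamma$. Then there are $\lfloor R/\sigma\rfloor$ orthonormal vectors $h$ with $h^\top Mh\le64\gamma/\sigma^2$.*

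*Proof.* Inject unit current at a maximizing node. The potential takes the values $0$ and $R$. If an open subinterval of $(0,R)$ of length $\delta$ contains no value of the potential, the corresponding cut carries current at least $\delta/\gamma$. Hence $\delta\le\gamma$.

Apply Lemma 2 to $\lfloor R/\sigma\rfloor$ disjoint subintervals of length $\sigma$. The resulting vectors have disjoint supports, energies at most $\sigma$, and squared norms at least $\sigma^3/(64\gamma)$. Normalize them. ∎

### 4.2 Upper bounds

**Proposition 2.** *For a two-topology MSG with degrees at most $\Delta\le m-1$, let $\ell^*$ be a most certain node and let $a,b$ be arbitrary nodes. The following statements hold.*

1. *$\mathrm H_{\ell^*}\le\max\{4,\,64m\sqrt\beta\}\,\mathrm H_b$ if $\beta\le1$.*
2. *$\mathrm H_a\le182\sqrt{m\Delta}\;\mathrm H_b$.*
3. *$\mathrm H_{\ell^*}\le2(1+4\Delta/\beta)\,\mathrm H_b$.*

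*Consequently, $\mathrm H_{\ell^*}\le182(1+\rho)\min_\ell\mathrm H_\ell$.*

*Proof.* (1) Fix $r$, and put $M=L_r^{(b)}$ and $\theta_r=\operatorname{tr}(M+\beta\mathbb I)^{-1}$. We claim that
$$\operatorname{tr}M^{-1}\le\max\{2,\,32m\sqrt\beta\}\,\theta_r. \tag{6}$$
If all eigenvalues of $M$ are at least $\beta$, then $\operatorname{tr}M^{-1}\le2\theta_r$.

Otherwise $2\beta\theta_r\ge1$. Lemma 3, with $\gamma=1$ and $\sigma=8/\sqrt\beta$, provides $\lfloor R/\sigma\rfloor$ orthonormal vectors with $h^\top Mh\le\beta$. Each satisfies $h^\top(M+\beta\mathbb I)^{-1}h\ge1/(2\beta)$ by Jensen's inequality, so $\lfloor R/\sigma\rfloor\le2\beta\theta_r$. Therefore $R\le4\beta\theta_r\sigma=32\sqrt\beta\,\theta_r$. Since $\operatorname{tr}M^{-1}\le mR$, this proves (6).

Keeping in (1) only the times before the first switch gives
$$\mathrm H_b\ge\sum_r\pi_r\operatorname{tr}(2L_r^{(b)}+v_r\mathbb I)^{-1}\ge\tfrac12\sum_r\pi_r\theta_r.$$
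Proposition 1, Lemma 1(3) and (3) give $\mathrm H_{\ell^*}\le\sum_r\pi_r\operatorname{tr}(L_r^{(b)})^{-1}$. Combine these two bounds with (6).

(2) Let $R=\max_ig_i^a$, so that $T_a\le(m-1)R$. Testing (4) with the indicator of all nodes other than $b$ gives $T_b\ge(m-1)/\Delta$. If $R<32$, then $T_a/T_b\le32\Delta\le32\sqrt{m\Delta}$.

Suppose that $R\ge32$. Let $i$ attain the maximum, and let $f$ be the corresponding potential in the layered network grounded at $a$. Then
$$R=\bar f(i)=\int_0^\infty I(t)\,dt,\qquad I(t)=\sum_{r:\,f_r(i)>t}\pi_r .$$
Cut the interval $(0,\max_rf_r(i))$ at $\min_rf_r(i)$, $f_1(b)$ and $f_2(b)$. This leaves at most four open intervals, and $I(t)$ is constant on each. One of them, $J$, has length $\sigma$ and constant value $I$ with $I\sigma\ge R/4$. In particular, $\sigma\ge8$. The family $h=h_J$ vanishes on both copies of $b$.

Some layer $r$ has $f_r(i)\ge\sup J$ and $\pi_r\ge I/2$. Since $G_r$ is connected and $f_r(a)=0$, any open subinterval of $J$ containing no value of $f_r$ is spanned by an edge of that layer. This edge carries current at most $I$, so the subinterval has length at most $I/\pi_r\le2$.

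Lemma 2 now gives $q(h)\le I\sigma$ and $\|h_r\|^2\ge\sigma^3/128$. As $h\ge0$, we have $\|\bar h\|^2\ge\pi_r^2\|h_r\|^2$. By (4) and $I\le1$,
$$T_b\ge\frac{I\sigma^2}{512}\ge\frac{R^2}{8192}.$$
The geometric mean of the two lower bounds on $T_b$ yields $T_a/T_b\le91\sqrt{m\Delta}$. Lemma 1(2) completes the proof in both cases.

(3) Let $Y$ be a symmetric family with $Y_r\mathbf 1=\mathbf 0$. For two states, $\mathcal D(Y)=\beta\sum_r\pi_r\|Y_r-\bar Y\|^2$. Put $\xi=\sum_r\pi_r\operatorname{tr}(Y_rL_rY_r)$. Since $L_r\preceq2\Delta\mathbb I$, the triangle and Cauchy–Schwarz inequalities give
$$\operatorname{tr}(\bar Y\bar L\bar Y)\le\Big(\sqrt\xi+\sqrt{2\Delta\mathcal D(Y)/\beta}\Big)^2\le\tfrac12(1+4\Delta/\beta)\big(2\xi+\mathcal D(Y)\big).$$
Substituting in $\Psi(Y)$ and maximizing over $\bar Y$ gives $\mathrm E\le\frac12(1+4\Delta/\beta)\operatorname{tr}\bar L^+$. By (3) and Lemma 1(3), $\frac12\operatorname{tr}\bar L^+\le\mathrm H_b$. Now apply Proposition 1.

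For the final assertion, note that $m\sqrt\beta$ does not attain the minimum in $\rho$ when $\beta>1$. ∎

### 4.3 A matching example

Fix $\epsilon=1/200$. A *shuttle network* has its nodes partitioned as $\{b\}\cup A\cup B\cup P$, with $|B|=\lfloor\epsilon m\rfloor$. It is built as follows.

- The sets $A$ and $B$ each carry a graph of algebraic connectivity at least $\mu$.
- A *connector* of resistance $k$ joins $A$ to $B$. Either $k$ is an integer and the connector is a path of $k$ edges with interior $P$, or $1/k$ is an integer, the connector is a matching of $1/k$ edges, and $P=\emptyset$.
- The edges above form the *base graph*, which belongs to both topologies. In $G_1$, node $b$ is joined to at least $\mu$ nodes of $A$. In $G_2$, it is instead joined to at least $\mu$ nodes of $B$.
- The holding rates are $v_1=\beta p$ and $v_2=\beta(1-p)$, with $0<p\le1/2$. Thus $\boldsymbol\pi=(1-p,p)$.

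Without a leader, $b$ has only its own state with which to carry information between the groups, so it does little to reconcile them. As a leader, it corrects each group directly.

**Lemma 4.** *Consider a shuttle network with $\max\{1,k\}\le\epsilon m$, $k\beta\le1$ and $k\mu\ge400$. The following statements hold.*

1. *$\mathrm E\ge|B|k/10$, and $\mathrm H_a\ge|B|k/10$ for every $a\ne b$.*
2. *$\operatorname{tr}L_r^+\le5\epsilon mk$ for $r=1,2$.*
3. *If $p=1/2$, then $\mathrm E_b\ge2\mathrm E/m$. In particular, $b$ is not a most certain node.*
4. *$\mathrm H_b\le Cp^{-1}(m/\mu+1/\beta+k^2)$.*

*Proof.* Note that $|B|+|P|+1\le2\epsilon m$, so $|A|\ge|B|$. In both layers, let $f$ equal $0$ on $A$, equal $1$ on $B$, and be linear along the connector. Put $f_1(b)=0$ and $f_2(b)=1$. Then
$$q(f)=\frac1k+\beta p(1-p)\le\frac5{4k}.$$
Moreover, $\|\bar f-t\mathbf 1\|^2\ge|B|/4$ for every real $t$.

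(1) For $a\ne b$, apply (4) to $f-f_1(a)\mathbf 1$, which vanishes at $a$ in both layers. This gives $T_a\ge|B|k/5$, and hence $\mathrm H_a\ge|B|k/10$.

The family $z_r=\mathbb Vf_r$ satisfies $q(z)\le q(f)$. Lemma 1(2) therefore gives
$$\mathrm E_i\ge\tfrac25k\,\bar z(i)^2. \tag{7}$$
Summing over $i$ proves the bound on $\mathrm E$.

(2) For probability vectors $\mathbf y,\mathbf y'$, let $d(\mathbf y,\mathbf y')^2=(\mathbf y-\mathbf y')^\top L_r^+(\mathbf y-\mathbf y')$. This is the least energy of a flow from $\mathbf y$ to $\mathbf y'$, and $d$ satisfies the triangle inequality. If both vectors are supported on $A$, or both on $B$, then $d^2\le2/\mu$. Crossing the connector, with the flow split evenly in the matching case, costs energy $k$. Sending the flow evenly from $b$ to its neighbors costs at most $1/\mu$.

Let $\mathbf u_A$ be the uniform distribution on $A$. For $i\in A$, we get $d(\mathbf e_i,\mathbf u_A)^2\le2/\mu\le\epsilon k$. For every other node, $d(\mathbf e_i,\mathbf u_A)^2\le(\sqrt k+4/\sqrt\mu)^2\le2k$. Since $L_r^+\mathbf 1=\mathbf 0$,
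$$\operatorname{tr}L_r^+\le\sum_id(\mathbf e_i,\mathbf u_A)^2\le\epsilon mk+4\epsilon mk.$$

(3) For $p=1/2$, we have $\bar z(b)\ge\frac12-2\epsilon\ge\frac14$, so (7) gives $\mathrm E_b\ge k/40$. Part (2) and Lemma 1(3) give $\mathrm E/m\le\frac52\epsilon k=k/80$.

(4) We bound $g_i^b$ by a flow in the layered network. Conductances within layers are at least $p$, and conductances between layers are at least $\beta p/2$.

For $i\in A$, first spread the flow uniformly over $A$ in each layer. Then move the flow in layer 2 to layer 1 through the $|A|$ parallel edges. Finally, send it within $A$ to the neighbors of $b$, and on to $b$. The three stages have energies at most $C/(p\mu)$, $C/(p\beta|A|)$ and $C/(p\mu)$.

For $i\in B$, do the same with $B$ in place of $A$ and the layers exchanged. For $i\in P$, first follow the connector to $A$, which costs energy at most $k$. The triangle inequality for flows and $|B|\ge\epsilon m/2$ give
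$$T_b\le Cp^{-1}\big(m/\mu+1/\beta+|P|k\big).$$
Since $|P|\le k$, Lemma 1(2) proves the claim. ∎

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. For all integers $4\le\Delta<m$ and all $\beta>0$, there is a two-topology MSG on $m$ nodes, with degrees at most $\Delta$ and $v_1=v_2=\beta/2$, in which every most certain node $\ell^*$ satisfies*
$$\mathrm H_{\ell^*}\ge c\,(1+\rho)\min_\ell\mathrm H_\ell .$$

*Proof.* Let $K$ be a large absolute constant. If $\rho\le K$, any two distinct paths on the $m$ nodes will do, provided that $c\le1/(1+K)$. Assume that $\rho>K$, and put
$$\tau=\max\{m/\Delta,\ 1/\beta\},\qquad k_0=\min\{1/\beta,\ \sqrt\tau\}.$$
If $\beta\le\Delta/m$, then $mk_0/\tau=m\sqrt\beta$. Otherwise $mk_0/\tau=\min\{\Delta/\beta,\sqrt{m\Delta}\}$. In both cases $mk_0/\tau=\rho$.

Choose $k\in[k_0/2,k_0]$ to be an integer or the reciprocal of an integer. The inequalities $\rho<m$, $\tau\ge k_0^2$, $\tau\ge m/\Delta$ and $k_0\le1/\beta$ give, respectively,
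$$m>K,\qquad k\le m/K,\qquad k\Delta\ge K/2,\qquad k\beta\le1 .$$
For large $K$, the connector therefore fits, and it has at most $|B|/2$ endpoints in each of $A$ and $B$.

By Appendix I, we can give $A$ and $B$ graphs with degrees at most $\Delta-1$ and algebraic connectivity at least $c\Delta$. In each topology, join $b$ to $\min\{\Delta,\lfloor|B|/2\rfloor\}$ nodes that are not endpoints of the connector. All degrees are then at most $\Delta$, and we may take $\mu=c\Delta$ with $c$ independent of $K$. For large $K$, Lemma 4 applies with $p=1/2$.

It shows that $\ell^*\ne b$, that $\mathrm H_{\ell^*}\ge cmk_0$, and that $\mathrm H_b\le C\tau$. The ratio is at least $cmk_0/\tau=c\rho$. ∎

For $\Delta\ge4$, Propositions 2 and 3 give the following five regimes.

| Total switching rate | Order of the worst-case loss |
|---|---|
| $\beta\le m^{-2}$ | $1$ |
| $m^{-2}\le\beta\le\Delta/m$ | $m\sqrt\beta$ |
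| $\Delta/m\le\beta\le\sqrt{\Delta/m}$ | $\sqrt{m\Delta}$ |
| $\sqrt{\Delta/m}\le\beta\le\Delta$ | $\Delta/\beta$ |
| $\beta\ge\Delta$ | $1$ |

In the middle regime, the most certain node has the same worst-case guarantee, up to a constant, as an arbitrary node. The loss can be of order $\sqrt m$ with degrees at most four, and of order $m$ in dense networks. It occurs even when the topologies differ only in the edges of one agent.

**Remark 1.** Lemma 4(3) holds for all $\beta\le1/k$. Letting $\beta\to0$ shows that $b$ also fails to minimize the $\boldsymbol\pi$-average of the node errors of the two static graphs. Proposition 3 therefore also holds for the leader selected by that average.

## 5 Leader selection in general MSGs

### 5.1 A bound for every leader

We now allow any number of topologies and drop reversibility. The variational formulas no longer apply, so we work along sample paths.

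**Proposition 4.** *Under Assumptions 1 and 2, $\mathrm H_a\le728\,m\,\mathrm H_b$ for all nodes $a$ and $b$.*

*Proof.* **Step 1: reduction to one time unit.** Let $S=\Phi_a(1,0)$ and $Z=S^\top S$. For an integer $N\ge1$, we have $\Phi_a(N,0)=S_N\cdots S_1$, where each $S_j$ has the law of $S$. Hölder's inequality for Schatten norms [13] and the arithmetic–geometric mean inequality give
$$\|S_N\cdots S_1\|^2\le\prod_{j=1}^N\big(\operatorname{tr}(S_j^\top S_j)^N\big)^{1/N}\le\frac1N\sum_{j=1}^N\operatorname{tr}(S_j^\top S_j)^N .$$
The integrand for $\mathrm H_a$ in (1) is nonincreasing in $t$. Hence
$$\mathrm H_a\le\sum_{N\ge0}\mathbb E\operatorname{tr}Z^N=\mathbb E\operatorname{tr}(\mathbb I-Z)^{-1}. \tag{8}$$

**Step 2: a resistance bound.** The matrix $Z$ is symmetric and entrywise nonnegative, with row sums at most one. Thus $\mathbb I-Z$ is the grounded Laplacian of a weighted network. A nonempty set $U$ not containing $a$ has boundary conductance $\delta=|U|-\|S\mathbf 1_U\|^2$ in this network. We claim that $\delta\ge3/16$.

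Let $\mathbf u(t)=\Phi_a(t,0)\mathbf 1_U$ for $0\le t\le1$, extended by $u_a=0$. Its entries lie in $[0,1]$ and sum to at most $|U|$, while $\|\mathbf u(t)\|^2\ge|U|-\delta$. Therefore $\sum_ju_j(1-u_j)\le\delta$.

If $\delta<3/16$, no entry ever lies in $[1/4,3/4]$. By continuity, the entries on $U$ stay above $3/4$ and the others stay below $1/4$. Every $G_r$ has an edge leaving $U$, so
$$\delta=2\int_0^1\mathbf u^\top L(t)\mathbf u\,dt\ge\tfrac12,$$
a contradiction.

Apply Lemma 3 to $\mathbb I-Z$ with $\gamma=6$ and $\sigma=28$. It gives $\lfloor R/28\rfloor$ orthonormal vectors with $h^\top Zh\ge1/2$. Since $Z\succeq0$, it follows that $R\le28(1+2\operatorname{tr}Z)$. Also $\operatorname{tr}Z\le\|\Phi(1,0)\|^2$, because killing the walk at $a$ only decreases transition probabilities. By (8),
$$\mathrm H_a\le28m\big(1+2\,\mathbb E\|\Phi(1,0)\|^2\big). \tag{9}$$

**Step 3: the effect of leader $b$ over one time unit.** Let $\mathbf y(t)^\top$ be row $b$ of $\Phi(t,0)$, and let $Y(t)$ consist of the remaining rows. Let $\mathbf w(t)$ be the indicator of the neighbors of $b$, and let $d_b(t)=\|\mathbf w(t)\|^2$ be its degree. Then
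$$\dot{\mathbf y}=-d_b\mathbf y+Y^\top\mathbf w,\qquad \dot Y=-L^{(b)}(t)Y+\mathbf w\mathbf y^\top .$$
The operator norm of $Y$ is at most one, so
$$\tfrac d{dt}\|\mathbf y\|^2\le-2d_b\|\mathbf y\|^2+2\sqrt{d_b}\,\|\mathbf y\|\le1-d_b\|\mathbf y\|^2 .$$
Consequently $\int_0^1d_b\|\mathbf y\|^2dt\le2$. Variation of constants and the Cauchy–Schwarz inequality give
$$\|Y(1)\|\le\|\Phi_b(1,0)\|+\int_0^1\sqrt{d_b}\,\|\mathbf y\|\,dt\le\|\Phi_b(1,0)\|+\sqrt2 .$$
Since $\|\mathbf y(1)\|\le1$, we obtain $\|\Phi(1,0)\|^2\le5+2\|\Phi_b(1,0)\|^2$.

By (1) and monotonicity, $\mathbb E\|\Phi_b(1,0)\|^2\le\mathrm H_b$. Each follower jumps to $b$ at rate at most one, so $\Phi_b(t,0)\mathbf 1\ge e^{-t}\mathbf 1$ entrywise, and therefore $\mathrm H_b\ge1/2$. Substituting in (9) gives
$$\mathrm H_a\le28m(11+4\mathrm H_b)\le728\,m\,\mathrm H_b.\qquad ∎$$

### 5.2 A lower bound for every rule based on the covariance

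For a fixed graph, $\Sigma=\frac12L^+$ determines the graph and hence every leader error. One might therefore hope to repair the certainty rule by also using the off-diagonal entries of $\Sigma$. The next result excludes this.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $m$, there are a reversible MSG on $m$ nodes and a node $b$ with*
$$\Sigma=\frac{\mathrm E}{m-1}\,\mathbb V,\qquad \mathrm H_b\le C,\qquad \mathrm H_a\ge cm\quad\text{for all }a\ne b .$$
*Consequently, for every deterministic or randomized rule that selects a leader from $\Sigma$ alone, there is a reversible MSG on $m$ nodes on which the expected leader error of the rule is $\Omega(m)$ times the optimum.*

*Proof.* Take a shuttle network in which $A$ and $B$ are cliques, $k=\beta=1$, and $b$ is joined to all of $A$ in $G_1$ and to all of $B$ in $G_2$. We may take $\mu=|B|$. For large $m$ and all $p\in[\epsilon^2,1/2]$, Lemma 4 gives
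$$\mathrm H_b\le C,\qquad \mathrm E\ge|B|/10,\qquad \mathrm H_a\ge|B|/10\quad(a\ne b). \tag{10}$$
It also gives $\mathrm E_b>\mathrm E/m$ at $p=1/2$.

**Step 1: the opposite inequality holds at $p=\epsilon^2$.** Let $\tilde{\mathbf x}$ be the stationary disagreement vector. By Lemma 4(2), both graphs have algebraic connectivity at least $1/(5\epsilon m)$. Conditional on the entire switching path, $\tilde{\mathbf x}(s)$ is therefore centered, with covariance at most $\frac52\epsilon m\,\mathbb V$.

Let $y(s)$ be the average of $\tilde{\mathbf x}(s)$ over the current neighbors of $b$. For large $m$, its conditional variance is at most
$$\tfrac52\epsilon m\Big(\frac1{|A|}-\frac1m\Big)\le3\epsilon^2\quad\text{if }r(s)=1,\qquad \frac{5\epsilon m}{2|B|}\le3\quad\text{if }r(s)=2 .$$
Solving the equation $d\tilde x_b=-d_b(\tilde x_b-y)\,dt+(\mathbb V\,d\mathbf W)_b$ gives
$$\tilde x_b(0)=\int_{-\infty}^0\omega(s)y(s)\,ds+\zeta,\qquad \omega(s)=d_b(s)\exp\Big(-\int_s^0d_b\Big).$$
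Here $\int\omega=1$. Since $d_b\ge|B|$, the noise term satisfies $\mathbb E\zeta^2\le1/(2|B|)$. Moreover,
$$\mathbb E\int_{-\infty}^0\omega(s)\,\mathbb 1(r(s)=2)\,ds\le p\int_{-\infty}^0|B|e^{|B|s}ds=p .$$
By convexity, $\mathrm E_b\le6\epsilon^2+6p+1/|B|$.

At $p=\epsilon^2$, this bound tends to $12\epsilon^2=3\times10^{-4}$ as $m\to\infty$. By (10), $\mathrm E/m\ge|B|/(10m)$, which tends to $5\times10^{-4}$. Hence $\mathrm E_b<\mathrm E/m$ for large $m$. Fix such an $m$.

**Step 2: symmetrization.** Consider all distinct base graphs obtained by permuting the nodes other than $b$. At rate $\eta>0$, and independently of $r(t)$, resample the base graph uniformly from this set. Node $b$ is attached to the larger clique when $r(t)=1$ and to the smaller clique when $r(t)=2$.

Distinct states of this chain give distinct graphs. The chain is a product of two ergodic reversible chains, so it defines a reversible MSG. The linear system (5) and its leader counterparts remain nonsingular at $\eta=0$. All errors are therefore continuous in $(p,\eta)$ on $[\epsilon^2,1/2]\times[0,1]$, where at $\eta=0$ the base graph is given the uniform distribution.

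At $\eta=0$, each error is an average over relabelings that fix $b$. Thus (10) and the two strict inequalities still hold there. By uniform continuity, we can fix $\eta>0$ such that $\mathrm E_b-\mathrm E/m$ has opposite signs at $p=\epsilon^2$ and $p=1/2$, and (10) holds for all $p$ up to a factor of two. By the intermediate value theorem, some $p$ gives $\mathrm E_b=\mathrm E/m$.

For this $p$, the matrix $\Sigma$ is invariant under all permutations that fix $b$, so all its diagonal entries equal $\mathrm E/m$. Its row sums vanish. Row $b$ then shows that $\Sigma_{bj}=-\mathrm E/(m(m-1))$ for all $j\ne b$, and the other rows give the same value for the remaining off-diagonal entries. Hence $\Sigma=\mathrm E\,\mathbb V/(m-1)$.

**Step 3: selection rules.** Relabeling the nodes gives $m$ MSGs with the same $\Sigma$, one for each choice of $b$. On input $\Sigma$, a rule selects some node with probability at most $1/m$. On the MSG in which that node is $b$, the expected leader error is at least $(1-1/m)cm$, while the optimum is at most $C$. ∎

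The covariance in Proposition 5 is a multiple of that of the complete graph, on which all leaders are equivalent. The example also has $\mathrm E\ge cm$ and $\mathrm H_b\le C$, so the reverse of Proposition 1 fails by a factor of order at least $m$.

**Remark 2.** For reversible MSGs, knowledge of the graphs and the generator removes the obstruction. By Lemma 1(2), a minimizer of $T_\ell$ is within a factor of two of the optimal leader. Computing $T_\ell$ requires only the first-moment matrix of order $n(m-1)$, rather than the second-moment matrix of order $n(m-1)^2$.

## 6 Conclusion and Future Work

We have quantified how far the static link between certainty and single-leader performance extends to MSGs with independent unit noise and a noise-free leader. Under reversible switching, the consensus errors still bound the leader error from above. With two topologies and degree bound $\Delta\ge4$, the worst-case loss of the most certain node has order $1+\min\{m\sqrt\beta,\sqrt{m\Delta},\Delta/\beta\}$. With arbitrarily many topologies, the full disagreement covariance gives no better worst-case order than an arbitrary choice.

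We have not optimized the constants, and our lower bounds become effective only for large networks. The example in Proposition 5 is dense and uses many topologies, and the sharp dependence on $\Delta$ with many topologies remains open. We also do not know whether Proposition 1 holds without reversibility. Finite leader gains and sets of several leaders are further natural extensions.

## Appendix I: Expanders of prescribed size and degree

We show that, for all integers $D\ge3$ and $N\ge2$, there is a graph on $N$ nodes with degrees at most $D$ and algebraic connectivity at least $c\min\{D,N\}$.

We use the following standard fact. There is $\lambda_0>0$ such that, for every $N\ge2$, some graph on $N$ nodes has degrees at most three and algebraic connectivity at least $\lambda_0$. For large even $N$, this follows from the edge expansion of random cubic graphs [14] and Cheeger's inequality [15]. For odd $N$, subdivide one edge, which changes the edge expansion by at most a constant factor. Paths cover the finitely many remaining cases.

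If $N\le D+1$, use the complete graph. Otherwise let $s=\max\{1,\lfloor D/6\rfloor\}$, and partition the nodes into $\lfloor N/s\rfloor$ classes $U_j$ with $s\le|U_j|<2s$. Place a graph from the preceding paragraph on the classes, and replace each of its edges by a complete bipartite graph. The degrees are at most three if $s=1$, and at most $6s\le D$ otherwise.

For a vector $f$, let $\mu_j$ and $\sigma_j^2$ be its mean and variance on $U_j$, and let $\hat\mu$ be the unweighted average of the $\mu_j$. Summing over adjacent classes, we obtain
$$\begin{aligned}f^\top Lf&=\sum_{\{i,j\}}|U_i||U_j|\big((\mu_i-\mu_j)^2+\sigma_i^2+\sigma_j^2\big)\\&\ge s^2\lambda_0\sum_j(\mu_j-\hat\mu)^2+s\sum_j|U_j|\sigma_j^2\\&\ge s\min\{\lambda_0/2,\,1\}\,\|f-\hat\mu\mathbf 1\|^2 .\end{aligned}$$
Since $s\ge D/12$, the claim follows.
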